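\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the Number of Messages Needed for Gaussian Superposition Coding in an $M\times N$ Interference Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interference network with $M$ transmitters and $N$ receivers has $M(2^N-1)$ possible messages. Sridhar and Bhashyam showed that 4 of the 6 messages of the $2\times2$ Gaussian network maximize the sum rate within the region achieved by Gaussian superposition coding and joint decoding, without time sharing. Within the same region, we determine how far such a reduction can go for single-antenna networks of any size. Let $K=\min(M,N)$. We show that $MK$ messages always suffice. For every $M$ and $N$ with $K\ge4$, we construct networks in which $(M-2)(K-1)$ messages are necessary, even to stay within a bounded gap of the maximum. We also show that keeping only one private message per transmitter costs a factor $O(\log K)$ in sum rate, for all gains and powers, and that this order is attained.
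\end{abstract}

\section{Introduction}
In Carleial's Interference Network (IN) \cite{carleial}, each of $M$ transmitters may send a separate message to every non-empty set of the $N$ receivers. Superposing one Gaussian codebook per message and decoding jointly gives a rate region of Han-Kobayashi type \cite{HK}, with exponentially many codebooks. Sridhar and Bhashyam \cite{SB} asked which messages are needed to maximize the sum rate within this region. They treated the $2\times2$ network one interference regime at a time. They found that four messages suffice, that no transmitter needs two private messages, and that two private messages are enough in several regimes.

Small message sets are known to achieve or approach the sum capacity under conditions on the gains. Such results exist for the two-user $X$ channel \cite{HCJ,PB}, the many-to-one $X$ channel \cite{PBC}, and $X$ networks with sufficiently weak interference \cite{GSJ}. Layers with nested sets of decoders are used for the one-to-many channel in \cite{BPT}. Rules for removing streams at a bounded loss are given for the multi-antenna broadcast channel in \cite{LYS}. These works do not determine how many messages a general IN can require.

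The loss from dropping all common messages is related to a result of Chan, Wang and Jafar \cite{CWJ}. They compare transmitter cooperation, under finite precision channel knowledge, with treating interference as noise. In their ``SLS regime'' of weak interference, the largest ratio of sum generalized degrees of freedom is $\Theta(\log K)$. Their upper bound is information theoretic, but it is restricted to that regime and to high SNR.

This paper concerns single-antenna Gaussian networks and the region of \cite{SB}, which has no time sharing. It makes no claim about the sum capacity. With $K=\min(M,N)$, the results are as follows. (1) The sum rate is always maximized by at most $MK$ messages. (2) For $K\ge4$, there are networks that need $(M-2)(K-1)$ messages. This is the main result, and it shows that the worst-case count is $(1-O(1/K))MK$. (3) Common messages increase the sum rate by a factor $O(\log K)$, with no condition on the gains or the SNR. A tree network adapted from \cite{CWJ} shows that this order cannot be lowered.

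\section{The $M\times N$ Gaussian Interference Network}
The Gaussian IN (GIN) is
\[
Y_j=\sum_{i=1}^M h_{ij}X_i+Z_j,\qquad j=1,\dots,N,
\]
with $Z_j\sim N(0,1)$ and power constraint $P_i$ at $Tx_i$. Let $g_{ij}=h_{ij}^2P_i$ and $G=(g_{ij})$. Rates are in nats, and $C(x)=\frac12\ln(1+x)$.

A message $\mu$ has a transmitter $i(\mu)$, a non-empty receiver set $A_\mu$, a power fraction $p_\mu$ and a rate $R_\mu$. It is \emph{private} if $|A_\mu|=1$. The fractions at each transmitter add up to at most 1. Define
\begin{gather*}
q_{\mu j}=g_{i(\mu)j}\,p_\mu,\qquad D_j=\{\mu:j\in A_\mu\},\\
I_j=1+\sum_{\mu\notin D_j}q_{\mu j}.
\end{gather*}
For a set $T$ of messages, $R(T)$ and $q_j(T)$ denote the sums of $R_\mu$ and $q_{\mu j}$ over $T$. Receiver $j$ jointly decodes $D_j$ and treats the other messages as noise. A \emph{scheme} is a finite collection of messages satisfying
\begin{equation}
R(T)\le C\left(\frac{q_j(T)}{I_j}\right)\quad\text{for all $j$ and all }T\subseteq D_j.
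\label{mac}
\end{equation}

Deleting a message of rate zero preserves (\ref{mac}), so we take all rates to be positive. Merging two messages with the same transmitter and receiver set, by adding their powers and rates, also preserves (\ref{mac}). For $M=N=2$ the resulting rate region is $\mathcal R_{GIN}$ of \cite{SB}, because unused power can be assigned to the message that both receivers decode.

Let $S(G)$ be the largest sum rate of a scheme; it is attained by compactness. Let $m(G)$ be the least number of messages in a scheme with sum rate $S(G)$, and let $m(M,N)=\max_G m(G)$. Let $S_{\rm priv}(G)$ be the largest sum rate of a scheme in which each transmitter sends at most one message, and that message is private.

\section{Message Sets for the Sum Rate in GIN}
Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Summary of Results, with $K=\min(M,N)$}
\label{tab}
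\begin{tabular}{|c|c|c|}
\hline
\bfseries Quantity & \bfseries Every GIN & \bfseries Some GIN\\
\hline
$m(G)$ & $\le MK$ & $\ge(M-2)(K-1)$ if $K\ge4$\\
\hline
$S/S_{\rm priv}$ & $\le40(\log_2K+3)$ & $\ge(\log_2K+1)/8$\\
\hline
\end{tabular}
\end{table}

\subsection{Sufficient Messages}
\begin{theorem}
\label{upper}
For every scheme there is another, with the same total rate from each transmitter, in which at most $K$ receivers are addressed and the receiver sets used by each transmitter are distinct and nested. Thus each transmitter sends at most $K$ messages, at most one of them is private, and $m(M,N)\le MK$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

For $M=N=2$, this gives the two general observations of \cite{SB} without a division into regimes.

\subsection{Necessary Messages}
One might expect that a few layers per transmitter would be enough, since the sum rate does not require any particular user to be served. The next theorem shows that almost all $MK$ layers can be needed at once.

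\begin{theorem}
\label{lower}
Let $K=\min(M,N)\ge4$. There are $M\times N$ networks $G_P$, indexed by $P>1$, and a constant $\eta>0$ with the following property. For all large $P$, every scheme with fewer than $(M-2)(K-1)$ messages has sum rate at most $S(G_P)-\eta\ln P$. Consequently,
\[
(M-2)(K-1)\le m(M,N)\le MK.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

The lower bound is at least $(1-3/K)MK$. In the construction, the receivers lie on a cycle, and each has a window of power levels just above its noise. A bound taken around the cycle shows that a near-optimal scheme must fill every window. The messages that fill the window of $Rx_j$, other than the private one, are also decoded at $Rx_{j-1}$. We choose the gains so that nearly all of them arrive there in the \emph{reverse order of strength}. One receiver then limits each initial sum of their rates, and the other limits the complementary sum. Together, these limits fix the individual rates at positive values.

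The constant $\eta$ depends on $M$ and $K$ and may be very small. Theorem \ref{lower} therefore concerns the exact maximum and bounded gaps from it, rather than a fixed fraction of it.

\subsection{Private Messages Only}
In the mixed interference regime of the $2\times2$ GIN, $S=S_{\rm priv}$ \cite{SB}. In general, the two differ by at most a logarithmic factor.

\begin{theorem}
\label{private}
\begin{enumerate}
\item Every $M\times N$ GIN satisfies
\[
S(G)\le40(\log_2K+3)\,S_{\rm priv}(G).
\]
\item For every $M$ and $N$, some GIN with $G\ne0$ satisfies
\[
S(G)\ge\tfrac18(\log_2K+1)\,S_{\rm priv}(G).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

The factor depends only on the smaller side of the network. The constants have not been optimized.

\section{Conclusions}
Within the Gaussian superposition region without time sharing, the $M(2^N-1)$ messages of a single-antenna GIN can be reduced to $MK$ with no loss of sum rate. For $K\ge4$, no reduction that is valid for all gains can remove more than a further fraction $3/K$. Reducing to one private message per transmitter costs a factor $\Theta(\log K)$ in the worst case. The lower-order terms of $m(M,N)$, and the best constant in front of $\log K$, remain open.

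\appendices
\section{Proof of Theorem \ref{upper}}
\label{appA}
We let each receiver decode as much as it can. Maximal decodable sets are studied in \cite{MK,BET}. We need the following threshold form.

\begin{lemma}
\label{thr}
By enlarging receiver sets, with powers and rates unchanged, any scheme can be turned into one in which
\begin{equation}
j\in A_\mu\iff 2R_\mu\le q_{\mu j}/I_j.
\label{threshold}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The forward implication holds in every scheme, since $C(x)\le x/2$. Suppose that $j\notin A_\mu$ and $2R_\mu\le q/I_j$, where $q=q_{\mu j}$. Then $R_\mu\le\frac12\ln\frac{I_j}{I_j-q}$. Hence, for every $T\subseteq D_j$,
\[
R(T)+R_\mu\le\frac12\ln\frac{I_j+q_j(T)}{I_j-q}=C\left(\frac{q_j(T)+q}{I_j-q}\right).
\]
These are exactly the new constraints that appear when $j$ is added to $A_\mu$. The old constraints at $Rx_j$ become weaker, and the other receivers are unaffected. After finitely many such additions, (\ref{threshold}) holds.
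\end{IEEEproof}

By (\ref{threshold}), a message from $Tx_i$ has
\[
A_\mu=\{j:g_{ij}/I_j\ge2R_\mu/p_\mu\}.
\]
For fixed $i$, these sets are nested. They all contain a fixed maximizer $f(i)$ of $g_{ij}/I_j$. The image of $f$ has at most $K$ elements. Intersect every $A_\mu$ with this image. The sets remain non-empty and nested, the constraints at receivers in the image are unchanged, and the other constraints disappear. Merging messages with the same transmitter and receiver set completes the proof.

\section{Proof of Theorem \ref{lower}}
\label{appB}
Only receivers $1,\dots,K$ have non-zero gains. Labels of the form $j\pm1$, $j\pm2$, $j-3$, for receivers or transmitters, are read modulo $K$ in $\{1,\dots,K\}$.

\subsection{The Network}
Each transmitter has a \emph{route}, which is an ordered list of receivers.
\begin{itemize}
\item For $i\le K$ with $i\ne K-1$, the route is $(i,i+1,\dots,i-1)$.
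\item For $i=K-1$, the route is $(K-1,K)$.
\item For $i>K$, the route is $(1,2,\dots,K)$.
\end{itemize}
For each $j$ on the route of $i$ we will choose a \emph{step} $s_{ij}>0$. Let $\alpha_{ij}$ be the sum of the steps of $i$ from $j$ to the end of its route, inclusive. Set $g_{ij}=P^{\alpha_{ij}}$ on the route and $g_{ij}=0$ off it.

Fix a small $\epsilon>0$. For $1\le j\le K$, put
\begin{gather*}
u_j=2^{-j},\quad\epsilon_j=3^{-j}\epsilon,\quad b_j=8u_j,\quad c_j=6u_j-2\epsilon_j,\\
\Lambda_j=[6u_j-\epsilon_j,\,6u_j+\epsilon_j],
\end{gather*}
and let $B=\sum_jb_j$. The steps at receiver $j$ will satisfy the following condition.

\smallskip
\noindent($*$) We have $s_{j-1,j}=b_j$ and $|s_{jj}-5u_j|\le\epsilon_j$. If $j\ge2$, then $s_{j-2,j}=c_j$. All other steps at $j$ are distinct points of $\Lambda_j$.
\smallskip

For small $\epsilon$, this gives $0<s_{jj}<c_j<\min\Lambda_j$ and $\max\Lambda_j<b_j$. In particular,
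\begin{equation}
s_{ij}\le b_j,\quad\text{with equality only for }i=j-1.
\label{top}
\end{equation}

Let $L_1=\{1,K\}$. For $2\le j\le K$, let
\begin{align*}
E_j&=\{1,\dots,M\}\setminus\{j,\,j-1,\,j-2,\,j-3,\,K-1\},\\
L_j&=\{j,\,j-2\}\cup E_j\cup\{j-1\}.
\end{align*}
For $j\ge2$, the transmitters whose routes contain $j$ are those in $L_j$, together with $j-3$ when $j\ge3$. Sort each $L_j$ by increasing $s_{ij}$. For $j\ge2$ the order is $j$, then $j-2$, then $E_j$, then $j-1$. For $i\in L_j$, let $s_{ij}^-$ be the step at $j$ of the preceding member, or 0 if $i$ is first. The reversal of order is imposed by
\begin{equation}
s_{i,j-1}+s_{ij}=b_{j-1}+b_j-s_{ij}^-,\quad i\in E_j\cup\{j-1\},
\label{rev}
\end{equation}
for $2\le j\le K$.

Steps satisfying ($*$) and (\ref{rev}) exist by downward induction. At receiver $K$, take any steps satisfying ($*$). Given the steps at $j\ge2$, use (\ref{rev}) as a definition of $s_{i,j-1}$, noting that $b_{j-1}+b_j=24u_j$.
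\begin{itemize}
\item For $i\in E_j$, the value is within $3\epsilon_j=\epsilon_{j-1}$ of $6u_{j-1}$. These values are distinct, because $s_{ij}+s_{ij}^-$ increases strictly along $L_j$.
\item For $i=j-1$, the value is within $2\epsilon_j$ of $5u_{j-1}$.
\end{itemize}
Equation (\ref{rev}) does not involve transmitters $j-2$, $j-3$ and $j$. Their steps at $j-1$, where they exist, can therefore be chosen as ($*$) requires.

\subsection{An Achievable Sum Rate}
We show that
\begin{equation}
S(G_P)\ge\tfrac B2\ln P-O(1).
\label{ach}
\end{equation}
For each $j$ and each $i\in L_j$, let $Tx_i$ send a message $(i,j)$ to the receivers on its route up to and including $j$. Give it the power fraction $P^{s_{ij}-\alpha_{ij}}/K$, which is at most $1/K$. Put $r_{ij}=s_{ij}-s_{ij}^->0$. Then $\sum_{i\in L_j}r_{ij}=b_j$.

At a receiver that does not decode it, the message has power at most $1/K$. Hence $I_l\le M+1$ for every $l$. At a receiver $l$ that decodes it, the power is $P^y/K$, where the \emph{height} $y$ is the sum of the steps of $i$ from $l$ to $j$. We claim that
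\begin{equation}
r(T)\le\max_{\mu\in T}y_{\mu l}\quad\text{for all non-empty }T\subseteq D_l.
\label{gdof}
\end{equation}
Given this, the rates $\frac12r_{ij}\ln P-\frac12\ln(K(M+1))$ are positive for large $P$ and satisfy (\ref{mac}). This proves (\ref{ach}).

Fix $l$. Call the following messages \emph{near}, and assign each an interval.
\begin{itemize}
\item The message $(i,l)$, for $i\in L_l$, gets $(s_{il}^-,s_{il}]$.
\item If $l<K$, the message $(i,l+1)$, for $i\in E_{l+1}\cup\{l\}$, gets
\[
(b_l+b_{l+1}-s_{i,l+1},\ b_l+b_{l+1}-s^-_{i,l+1}].
\]
\end{itemize}
The first family lies in $(0,b_l]$ and the second in $(b_l,\infty)$, and all the intervals are disjoint. Each has length $r_\mu$. Its right endpoint is the height of $\mu$, by (\ref{rev}) in the second case. Thus (\ref{gdof}) holds when $T$ contains only near messages.

It remains to show that every other message in $D_l$ has height greater than $r(D_l)$. It suffices to check strict inequality in the limit $\epsilon\to0$. In this limit, $s_{ij}$ is $5u_j$ for $i=j$, $8u_j$ for $i=j-1$, and $6u_j$ otherwise. The non-zero limits of $r_{ij}$ are $r_{11}=5u_1$, $r_{K1}=3u_1$ and, for $j\ge2$,
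\[
r_{jj}=5u_j,\qquad r_{j-2,j}=u_j,\qquad r_{j-1,j}=2u_j.
\]

If $l<K$, the only messages $(i,j)\in D_l$ with $j\ne l$ and a non-zero limit are $(l,l+1)$, $(l-1,l+1)$ and, when $l\le K-2$, $(l,l+2)$. Hence
\[
r(D_l)\le(8+1+\tfrac12+\tfrac14)u_l=9.75u_l.
\]
The message $(l-1,l+1)$ has height $11u_l$. The height of any other message that is not near includes the steps at $l$, $l+1$ and $l+2$. Their sum is at least $(5+4+1.5)u_l$ if $i=l$, and at least $(6+3+1.5)u_l$ otherwise. Both bounds equal $10.5u_l$.

If $l=K$, then $r(D_K)=8u_K+3u_1+u_2\le4.5u_1$, since $K\ge4$. The height of a message that is not near includes a step at receiver 1 of a transmitter $i\ne1$. It is therefore at least $6u_1$. This proves (\ref{gdof}) for small $\epsilon$, which is now fixed.

\subsection{Near-Optimal Schemes Use Many Messages}
Suppose that no $\eta$ as in the theorem exists. By (\ref{ach}), there is then a sequence $P\to\infty$ of schemes with fewer than $(M-2)(K-1)$ messages and sum rate at least $(B/2-o(1))\ln P$. After merging, messages are indexed by pairs $(i,A)$. Pass to a subsequence on which the set of pairs used is fixed and the limits
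\begin{gather*}
r_\mu=\lim\frac{2R_\mu}{\ln P},\qquad n_j=\lim\frac{\ln I_j}{\ln P},\\
t_\mu=\lim\frac{-\ln p_\mu}{\ln P}\in[0,\infty]
\end{gather*}
exist. The numbers $r_\mu$ and $n_j$ are finite and non-negative, and $\sum_\mu r_\mu\ge B$.

From now on, consider only messages with $r_\mu>0$. For these, $t_\mu$ is finite and $A_\mu$ lies on the route of $i(\mu)$. For $j$ on that route, define the height
\[
y_{\mu j}=\alpha_{i(\mu)j}-t_\mu-n_j.
\]
If $j\notin A_\mu$, then $q_{\mu j}\le I_j$, so $y_{\mu j}\le0$. If $j\in A_\mu$, then (\ref{mac}) gives $y_{\mu j}\ge r_\mu$. Thus $j\in A_\mu$ if and only if $y_{\mu j}>0$. Taking limits in (\ref{mac}) also shows that these rates and heights satisfy (\ref{gdof}).

\smallskip
\noindent\emph{Step 1: Every window is full.}
We use a telescoping sum, in the spirit of the cycle bounds of \cite{GNAJ}. Let $J$ be a minimal set of receivers that meets every $A_\mu$. \emph{Charge} $\mu$ to the last member of $J\cap A_\mu$ on its route. By minimality, each $j\in J$ has a message with $J\cap A_\mu=\{j\}$, and this message is charged to $j$.

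For $j\in J$, let $k$ be the next member of $J$ on the cycle, and let $\Gamma_j=\{j,\dots,k-1\}$. If $|J|=1$, then $k=j$ and $\Gamma_j$ is the whole cycle. Put
\[
\beta_j=\sum_{l\in\Gamma_j}b_l+n_k-n_j,\qquad\text{so that }\sum_{j\in J}\beta_j=B.
\]
Let $\mu$ be a message from $Tx_i$ that is charged to $j$. If the route of $i$ continues from $j$ as far as $k$, then $y_{\mu k}\le0$, and so
\begin{equation}
y_{\mu j}\le\sum_{l\in\Gamma_j}s_{il}+n_k-n_j\le\beta_j.
\label{case1}
\end{equation}
Otherwise the part of the route from $j$ onwards lies in $\Gamma_j$, and
\begin{equation}
y_{\mu j}\le\alpha_{ij}-n_j\le\beta_j-n_k.
\label{case2}
\end{equation}
By (\ref{gdof}), the rate charged to $j$ is at most $\beta_j$. Since $\sum_\mu r_\mu\ge B$, it equals $\beta_j$, and some message charged to $j$ has height exactly $\beta_j$.

The transmitter of that message must have $s_{il}=b_l$ for every $l\in\Gamma_j$. By (\ref{top}), $\Gamma_j=\{j\}$ and $i=j-1$. Hence $J=\{1,\dots,K\}$. For $j=K$ the transmitter is $K-1$, whose route ends at $K$. So (\ref{case2}) applies and gives $n_1=0$.

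Let $d_j=n_{j+1}-n_j$, and let $x_{ij}$ be the total of $r_\mu$ over messages from $Tx_i$ charged to $j$. We have shown that
\begin{equation}
\sum_ix_{ij}=b_j+d_j>0,\qquad x_{j-1,j}>0,\qquad d_1\ge0.
\label{full}
\end{equation}
Moreover, by (\ref{case1}) and (\ref{case2}), a message from $Tx_i$ charged to $j$ has
\begin{equation}
y_{\mu j}\le s_{ij}+d_j.
\label{ht}
\end{equation}

\smallskip
\noindent\emph{Step 2: Two complementary bounds.}
Fix $2\le j\le K$, and assume that $d_{j-1}\ge0$. Take any
\[
s\in\{c_j\}\cup\{s_{ij}:i\in E_j\}.
\]
Let $F_j(s)$ be the sum of $x_{ij}$ over those $i\in L_j$ with $s_{ij}\le s$. Let $F_j'(s)$ be the sum over all other transmitters whose routes contain $j$. Write $z^+=\max(z,0)$. By (\ref{gdof}) and (\ref{ht}),
\begin{equation}
F_j(s)\le(s+d_j)^+.
\label{pre}
\end{equation}

Each transmitter $i$ counted in $F_j'(s)$ has $j-1$ just before $j$ on its route, and satisfies
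\begin{equation}
s_{i,j-1}+s_{ij}\le b_{j-1}+b_j-s.
\label{two}
\end{equation}
Indeed, if $i\in L_j$, then $i\in E_j\cup\{j-1\}$ and $s_{ij}^-\ge s$, so (\ref{rev}) applies. Otherwise $i=j-3$ and $j\ge3$. The left side of (\ref{two}) is then at most $c_{j-1}+6u_j+\epsilon_j=18u_j-5\epsilon_j$, while the right side is at least $18u_j-\epsilon_j$.

A message counted in $F_j'(s)$ has
\[
y_{\mu,j-1}=y_{\mu j}+s_{i,j-1}+d_{j-1}>0,
\]
so $Rx_{j-1}$ decodes it. By (\ref{ht}) and (\ref{two}), this height is at most
\[
(b_{j-1}+d_{j-1})+(b_j-s+d_j).
\]
The messages charged to $j-1$ have total rate $b_{j-1}+d_{j-1}$, and their heights at $j-1$ do not exceed that number. Applying (\ref{gdof}) at $Rx_{j-1}$ to the union of these two disjoint groups gives
\begin{equation}
F_j'(s)\le(b_j-s+d_j)^+.
\label{suf}
\end{equation}
Adding (\ref{pre}) and (\ref{suf}), and using (\ref{full}), we obtain
\[
0<b_j+d_j\le(s+d_j)^++(b_j-s+d_j)^+.
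\]
The right side is one of $0$, $s+d_j$, $b_j-s+d_j$ and $b_j+2d_j$. Since $0<s<b_j$, only the last is possible, and it forces $d_j\ge0$.

\smallskip
\noindent\emph{Step 3: Counting.}
Starting from $d_1\ge0$, Step 2 gives $d_j\ge0$ for all $j$. The $d_j$ add up to zero, so they all vanish. Then (\ref{full}), (\ref{pre}) and (\ref{suf}) force $F_j(s)=s$ for every $s$ considered above. For each $2\le j\le K$, we obtain the following.
\begin{itemize}
\item For $i\in E_j$, $x_{ij}=F_j(s_{ij})-F_j(s_{ij}^-)=s_{ij}-s_{ij}^->0$.
\item We have $x_{jj}+x_{j-2,j}=c_j$. Also $x_{jj}\le s_{jj}<c_j$, by (\ref{gdof}) and (\ref{ht}). So $x_{j-2,j}>0$.
\item By (\ref{full}), $x_{j-1,j}>0$.
\item By minimality of $J$, some message has $A_\mu=\{j\}$. Its route starts at $j$, since otherwise $y_{\mu,j-1}>y_{\mu j}>0$. So $x_{jj}>0$.
\end{itemize}
Thus at least $|E_j|+3\ge M-2$ messages are charged to each of the receivers $2,\dots,K$. Each message is charged only once, so there are at least $(M-2)(K-1)$ messages. This contradiction proves the theorem.

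\section{Proof of Theorem \ref{private}}
\label{appC}
\subsection{Statement 1}
Write $H=S_{\rm priv}(G)$, and assume $G\ne0$. Take a scheme with sum rate $S(G)$ that satisfies (\ref{threshold}). The sets $A_\mu$, $D_j$ and the numbers $I_j$ always refer to this scheme. With $f$ as in Appendix \ref{appA}, call $f(i(\mu))$ the \emph{home} of $\mu$. There are at most $K$ homes, and each message is decoded at its home. Define the \emph{level} $\lambda_\mu\ge0$ by
\[
\max_j\frac{q_{\mu j}}{I_j}=2R_\mu e^{\lambda_\mu}.
\]
The maximum is attained at the home of $\mu$.

For every $j$ and every $x\ge0$,
\begin{equation}
R(\{\mu\in D_j:\lambda_\mu\le x\})\le x.
\label{load}
\end{equation}
To see this, let $\rho$ be the left side. Then (\ref{mac}) gives $e^{2\rho}-1\le2\rho e^x$, whereas $e^{2\rho}-1\ge2\rho e^\rho$.

We bound the rate in each range of levels by comparison with a private scheme. To form one, keep some of the messages, possibly at lower power, address each only to its home, and merge the messages of each transmitter. With new rates, each home attains the sum capacity of its multiple access channel, treating the other signals as noise. The total of these sum capacities is at most $H$.

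\smallskip
\noindent\emph{High levels.}
Keep only the messages with a given home. This shows that $\sum2R_\mu e^{\lambda_\mu}\le e^{2H}-1\le2He^{2H}$, where the sum is over those messages. Summing over homes, the messages with $\lambda_\mu>2H+\ln K$ have total rate at most $H$.

\smallskip
\noindent\emph{Low levels.}
Let $a=2+2\ln K$, and keep the messages with $\lambda_\mu\le a$. Lower the power of each until $\max_jq_{\mu j}/I_j=R_\mu/a$. At a home $j$, the noise and the messages outside $D_j$ contribute power at most $I_j$. By (\ref{load}), the kept messages in $D_j$ also contribute at most $I_j$.

The desired power at $j$ is $I_j\rho_j/a$, where $\rho_j$ is the original total rate of the kept messages with home $j$. Since $C(v/w)\ge v/(2(v+w))$, this home attains at least $\rho_j/(4a)$. So the levels up to $a$ carry rate at most $4aH$.

By (\ref{load}), the levels up to $H/K$ carry rate at most $H$. Hence the levels up to $x_0=\max(a,H/K)$ carry rate at most $4aH$.

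\smallskip
\noindent\emph{Intermediate levels.}
Let $x_0\le x<2H+\ln K$, which implies $H>1$. Consider the messages with $x<\lambda_\mu\le2x$. Now let $\rho_j$ be the total rate of those with home $j$, so that $\rho_j\le2x$ by (\ref{load}). Discard the homes with $\rho_j<1/K$, along with their messages. This removes rate at most $1<H$. Let $\rho$ be the remaining rate.

Select each remaining home $j$ independently with probability $\pi_j=\rho_j/(4x)$, and put $\pi_j=0$ for all other receivers. Keep a remaining message $\mu$ if its home is the only selected member of $A_\mu$. This has probability at least $\pi_j(1-\sum_{k\in A_\mu}\pi_k)$, where $j$ is its home.

At a selected $j$, kept messages with other homes lie outside $D_j$. The noise plus interference is therefore at most $I_j$. Let $\rho_j'\le\rho_j$ be the original total rate of the kept messages with home $j$. By concavity of $C$, and since $\rho_j\ge1/K$ and $x\ge2\ln K$, this home attains at least
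\[
C(2\rho_j'e^x)\ge\frac{\rho_j'}{\rho_j}\,C(2\rho_je^x)\ge\frac{\rho_j'}{\rho_j}\cdot\frac x4=\frac{\rho_j'}{16\pi_j}.
\]
Take expectations, and apply (\ref{load}) at each receiver $k$. With $\mu$ ranging over the remaining messages, this gives
\[
16H\ge\sum_\mu R_\mu\Big(1-\sum_{k\in A_\mu}\pi_k\Big)\ge\rho-2x\sum_k\pi_k=\frac\rho2.
\]
So the levels in $(x,2x]$ carry rate at most $33H$.

Since $2H+\ln K\le4Kx_0$, at most $\log_2K+3$ such ranges cover the intermediate levels. Altogether,
\begin{align*}
S(G)&\le\big(1+4a+33(\log_2K+3)\big)H\\
&\le40(\log_2K+3)H.
\end{align*}

\subsection{Statement 2}
We adapt the hierarchical network of \cite{CWJ}. The calculation is included because our transmitters do not cooperate and may address any receiver.

Let $\nu=\lfloor\log_2K\rfloor$ and $k=2^\nu$. Label $k$ transmitters and $k$ receivers by the leaves of a complete binary tree. Put $\delta_{ii}=0$. For $i\ne j$, let $\delta_{ij}$ be half the number of leaves of the smallest subtree containing $i$ and $j$. This is a metric. Set $g_{ij}=P^{k-\delta_{ij}}$, and let all other gains be zero.

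For each subtree with $2^\ell$ leaves, $0\le\ell\le\nu$, let one of its transmitters send a message to all its receivers, with power fraction $P^{2^\ell-k}/(\nu+1)$. Outside the subtree, the received power is at most 1, so $I_j\le2k$. Inside it, the received power is at least $P^{2^{\ell-1}}/(\nu+1)$.

Put $r_0=1/2$ and $r_\ell=2^{\ell-2}$ for $\ell\ge1$. Each of the $k$ receivers decodes one message for each $\ell$, and $r_0+\dots+r_\ell=2^{\ell-1}$. Hence rates $\frac12r_\ell\ln P-O(1)$ satisfy (\ref{mac}), and
\[
S(G)\ge\frac{(\nu+2)k}{8}\ln P-O(1).
\]

Now take any scheme with only private messages. Let $v_j$ be the desired power at $Rx_j$, so that its rate is at most $C(v_j/I_j)$. Call $j$ \emph{active} if $v_j\ge I_j$. The inactive receivers contribute $O(1)$.

For leaves $l\ne j$, the triangle inequality gives $I_l\ge P^{-\delta_{jl}}v_j$, and likewise $I_j\ge P^{-\delta_{jl}}v_l$. If $l$ is active, it follows that $v_j/I_j\le P^{2\delta_{jl}}$. Suppose at least two receivers are active, and for each active $j$ choose a nearest active $l\ne j$. Then $\delta_{jl}$ is the number of leaves of the largest subtree that contains $j$ and no other active receiver. These subtrees are disjoint, so the sum rate is at most $k\ln P+O(1)$. The same bound holds with at most one active receiver, since $v_j\le kP^k$.

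Therefore $\liminf_{P\to\infty}S/S_{\rm priv}\ge(\nu+2)/8$. This exceeds $(\log_2K+1)/8$, so every sufficiently large $P$ gives the required network.

\begin{thebibliography}{99}
\bibitem{carleial} A. B. Carleial, ``Interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 1, 1978.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 1, 1981.
\bibitem{SB} M. Sridhar and S. Bhashyam, ``On the sum rate of a $2\times2$ interference network,'' arXiv:1208.2121.
\bibitem{HCJ} C. Huang, V. R. Cadambe, and S. A. Jafar, ``On the capacity and generalized degrees of freedom of the X channel,'' arXiv:0810.4741.
\bibitem{PB} Praneeth Kumar V and S. Bhashyam, ``On the sum capacity of the Gaussian X channel in the mixed interference regime,'' arXiv:1505.06317.
\bibitem{PBC} R. Prasad, S. Bhashyam, and A. Chockalingam, ``On the Gaussian many-to-one X channel,'' arXiv:1403.5089.
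\bibitem{GSJ} C. Geng, H. Sun, and S. A. Jafar, ``On the optimality of treating interference as noise: General message sets,'' arXiv:1401.2592.
\bibitem{BPT} G. Bresler, A. Parekh, and D. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' arXiv:0809.3554.
\bibitem{LYS} Z. Li, S. Yang, and S. Shamai, ``On linearly precoded rate splitting for Gaussian MIMO broadcast channels,'' arXiv:1808.01810.
\bibitem{CWJ} Y.-C. Chan, J. Wang, and S. A. Jafar, ``Towards an extremal network theory -- Robust GDoF gain of transmitter cooperation over TIN,'' arXiv:1901.09885.
\bibitem{MK} A. S. Motahari and A. K. Khandani, ``To decode the interference or to consider it as noise,'' arXiv:0711.3176.
\bibitem{BET} F. Baccelli, A. El Gamal, and D. Tse, ``Interference networks with point-to-point codes,'' arXiv:1102.2868.
\bibitem{GNAJ} C. Geng, N. Naderializadeh, A. S. Avestimehr, and S. A. Jafar, ``On the optimality of treating interference as noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 4, 2015.
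\end{thebibliography}
\end{document}
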